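# ROBUST POLYNOMIAL REGRESSION WITH A GAUSSIAN DESIGN CAN DIVERGE HOWEVER SLOWLY THE DEGREE GROWS

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62G08; secondary 62G35, 62G20, 41A10.

*Key words and phrases.* Polynomial regression, M-estimator, Hermite polynomials, inconsistency, Sobolev norm, entire function.

## SUMMARY

Wolfinger and Gallant obtained Sobolev-norm rates for polynomial M-estimators under a beta design, and suggested that Gaussian and gamma designs could be treated as well. We show that this extension fails for convex Lipschitz losses whose expectation is locally quadratic, including their log cosh loss.

Let the design be standard Gaussian and let the degree $p_n\le\frac14\log n$ tend to infinity without skipping integers. We find the class of regression functions that are estimated consistently, up to its boundary. It consists of entire functions obeying an explicit growth bound that does not depend on the loss. For every square-integrable function that is not entire, the integrated squared error is almost surely $3^{p_n(1+o(1))}$ along a subsequence. If the errors have finite variance and finite Fisher information, then no degree sequence tending to infinity gives consistency at $1/(1+x^2)$. Analogous results hold for gamma designs.

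**1. Introduction.** Consider observations

$$y_t=g^0(x_t)+e_t,\qquad 1\le t\le n,$$

where the $x_t$ are iid with the standard normal law $\mu$, and the $e_t$ are iid and independent of the $x_t$. Let $\varphi_j$ be the orthonormal Hermite polynomial of degree $j-1$. For $g=\sum\theta_j\varphi_j$ put

$$\|g\|_{2\ell}^2=\sum_{j\ge1}j^{2\ell}\theta_j^2,$$

and write $\|\cdot\|$ for the $L^2(\mu)$ norm. We fix $\ell\ge0$ and assume throughout that $\|g^0\|_{2\ell}<\infty$.

Let $\Pi_p$ denote the real polynomials of degree at most $p$. Given a convex loss $\rho$, let $\hat g_n$ minimize $\sum_t\rho[y_t-q(x_t)]$ over $q\in\Pi_{p_n}$. Let $\tilde g_n$ minimize the same sum subject to $\|q\|_{2\ell}\le\|g^0\|_{2\ell}+1$. A constrained minimizer in the interior of this ball is an unconstrained minimizer. So, when $\hat g_n$ is unique,

$$\|\tilde g_n-g^0\|_{2\ell}\ge\min\{1,\|\hat g_n-g^0\|_{2\ell}\}.\tag{1.1}$$

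Wolfinger and Gallant (1989) study $\tilde g_n$ for a beta design and Jacobi polynomials. They derive almost sure rates in $\|\cdot\|_{2\ell}$, extending the least squares theory of Cox (1988) to other objective functions. Their Remark 1.1 suggests a further extension to Gaussian and gamma designs. Their Remark 5.1 asks how much of Cox's theory depends on least squares being a projection.

We show that for these designs the dependence is essential. A Lipschitz loss charges only linearly for large residuals in the tails of the design. The fitted polynomial exploits this to improve its fit near the center, and its $L^2(\mu)$ norm explodes. This already happens in the population, so slowing the growth of the degree does not help.

EXAMPLE (M-estimator). Take Wolfinger and Gallant's loss $\rho(u)=\log\cosh(u/2)$, with normal errors of mean zero. Let $g^0(x)=1/(1+x^2)$, which has a finite norm of every order. For **every** sequence $p_n\to\infty$ with $p_n<n$,

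$$\liminf_{n\to\infty}P\big(\|\tilde g_n-g^0\|_{2\ell}\ge1\big)\ge1/13 .$$

If also $p_n\le\frac14\log n$, then

$$\|\hat g_n-g^0\|^2=3^{\,p_n(1+o(1))}\quad\text{a.s.},$$

although least squares with the same degrees is consistent in probability.

Being entire is not enough either. For $p_n=\lfloor\frac14\log n\rfloor$, the function $\exp(-kx^2)$ is estimated consistently if $0<k<k_*$, and it is not if $k>k_*$. The constant $k_*$ is about $0.76$.

The restrictions on polynomial regression found in earlier work come from sampling error. See Cohen, Davenport and Leviatan (2013) and Xu and Zhang (2024) for bounded designs, and Glasserman and Yu (2004) and Tang and Zhou (2014) for Hermite polynomials. Such restrictions are met by any sufficiently slow degree sequence. Positive results for robust series estimators, such as those of Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019), use bounded series terms. The closest negative result we know is that of Pollard (1948): Hermite series can diverge in $L^r(\mu)$ for $r\ne2$. That concerns a linear projection measured in another norm. Here the projection is nonlinear, and we determine its growth rate for each individual function.

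Several tools are borrowed. Our use of potentials follows Mhaskar and Saff (1984) and Saff and Totik (1997). Lowering the degree of a best approximant with a small leading coefficient is a device of Blatt and Saff (1986), and the interpolation argument goes back to Walsh (1969). That the $L^2(\mu)$ and $L^1(\mu)$ norms on $\Pi_p$ can differ by about $3^{p/2}$ follows from the Hermite asymptotics of Larsson-Cohn (2002). The new point is that the estimator is forced to attain this discrepancy.

REMARK 1.1. We do not settle the boundary of the consistency class. For arbitrary non-skipping degree sequences we prove a necessary condition that is weaker than the sharp one, though it still forces $g^0$ to be entire. None of this conflicts with consistency of $\tilde g_n$ in norms weaker than the one defining the constraint.

Section 2 collects the assumptions and Section 3 states the results. Section 4 treats the example and gamma designs. The theorems are proved in Section 5, and one lemma on potentials is left to the Appendix.

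**2. The assumptions.** Three conditions concern the loss and errors, and three concern the degree. Each theorem names those it uses. Write $\mathcal E$ for expectation, and put

$$\chi(u)=\min(u^2,|u|),\qquad \bar\rho(u)=\mathcal E[\rho(e+u)-\rho(e)].$$

ASSUMPTION S1. The loss $\rho$ is convex and Lipschitz, with Lipschitz constant at most 1 after rescaling. For each large $n$, the minimizer $\hat g_n$ exists and is unique a.s.

ASSUMPTION S2. There are constants $0<c\le C<\infty$ with $c\chi\le\bar\rho\le C\chi$.

ASSUMPTION S3. The errors have finite variance and a density with finite Fisher information for location.

REMARK 2.1. Wolfinger and Gallant also assume uniqueness. For a convex Lipschitz loss, S2 holds whenever $\bar\rho'(0)=0$ and $\bar\rho''$ is continuous and positive near zero. It therefore covers the Huber and quantile losses for correctly centered errors with a positive continuous density.

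ASSUMPTION P1. $p_n\to\infty$ and $p_n<n$.

ASSUMPTION P2. Every sufficiently large integer is a value of $p_n$.

ASSUMPTION P3. $p_n\le\frac14\log n$ for large $n$.

We also write $\lambda=\liminf(\log n)/p_n$.

**3. Statement of the main results.** Define

$$J(f)=\int\chi(f)\,d\mu,\qquad S(q)=\int\bar\rho(g^0-q)\,d\mu,\qquad \eta_p=\min_{q\in\Pi_p}S(q).$$

Because $\sqrt\chi$ is even, and increasing and concave on $[0,\infty)$, the functional $J^{1/2}$ obeys the triangle inequality. Polynomials are dense in $L^2(\mu)$, so $\eta_p\to0$. Put

$$\sigma^0=\liminf_{p\to\infty}\,(-1/p)\log\eta_p\in[0,\infty].$$

Under S2 this number depends on $g^0$ alone.

We next describe how large a polynomial with $J\le e^{-\sigma p}$ can be. For $\sigma\ge0$ and real $\xi$, let

$$Q_\sigma(\xi)=\max\{\xi^2/4-\sigma/2,\ \xi^2/2-\sigma\}.$$

For $\sigma\le2$, determine $\beta\in[0,\pi/2]$ and $a>0$ from

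$$a^2=\frac{4\pi}{\pi+2\beta+\sin2\beta},\qquad a^2\cos^2\beta=2\sigma .\tag{3.1}$$

For $\sigma>2$, take $\beta=0$ and $a=2$. Put $\omega=1+2\beta/\pi$. For complex $z=a\cosh u$ with $\operatorname{Re}u>0$, set

$$\Omega(z)=\frac2\pi\arctan(\tan\beta\,\coth u),$$

read as 1 when $\beta=\pi/2$, and

$$U_\sigma(z)=\operatorname{Re}\Big\{u+\tfrac14(z^2-2\sigma)(1+\Omega)-\tfrac14\omega z^2\tanh u\Big\}.\tag{3.2}$$

This function is harmonic off $[-a,a]$. Finally, put

$$\Lambda(\sigma)=\sup_{\xi\in\mathbb R}\,[U_\sigma(\xi)-\xi^2/4],\qquad \Lambda(\infty)=-\infty .$$

LEMMA 3.1.

(a) *$U_\sigma$ extends to a continuous subharmonic function on $\mathbb C$. It equals $Q_\sigma$ on $[-a,a]$, is at most $Q_\sigma$ on $\mathbb R$, and is $\log|z|+F+o(1)$ at infinity for a constant $F$.*

(b) *For $d\ge0$, $\;U_\sigma-d\le U_{\sigma+d}\le U_\sigma-d/2$.*

(c) *There are $R_p\in\Pi_p$, even when $p$ is even, such that $R_p(\sqrt p\,z)$ has leading term $e^{pF}z^p$ and all its zeros in $[-a,a]$. Uniformly in $z\in\mathbb C$,*

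$$p^{-1}\log|R_p(\sqrt p\,z)|\le U_\sigma(z)+o(1).$$

*The two sides differ by $o(1)$ uniformly on compact sets disjoint from $[-a,a]$.*

(d) *The supremum defining $\Lambda$ may be taken over $\xi>a$. We have $\Lambda(0)=\frac12\log3$, and $\Lambda(\sigma)=-\sigma/2$ for $\sigma\ge2$. For $0<\sigma<2$,*

$$\Lambda(\sigma)=\operatorname{artanh}T-\tfrac\sigma2(1+\omega T),$$

*where $T\in(0,1)$ solves $\arctan(T^{-1}\tan\beta)=(\pi/2+\beta)T$.*

PROOF. See the Appendix. ∎

By (b) and (d), $\Lambda$ is continuous and strictly decreasing. Its unique zero $\sigma_*$ satisfies

$$\tfrac12\log3\le\sigma_*\le\log3 .$$

Numerically $\sigma_*\approx0.606$, but the proofs use only these bounds.

In the next two lemmas $\sigma<\infty$, and $p$ may tend to infinity along any subsequence.

LEMMA 3.2. *For $f_p\in\Pi_p$ the following are equivalent:*

(i) $J(f_p)\le e^{-\sigma p+o(p)}$;

(ii) $|f_p(\sqrt p\,z)|\le e^{pU_\sigma(z)+o(p)}$ *uniformly on* $[-a,a]$;

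(iii) *the bound in* (ii) *holds uniformly on* $\mathbb C$.

*They imply $\|f_p\|_{2\ell}\le e^{p\Lambda(\sigma)+o(p)}$. Moreover,*

$$J(R_p)\le e^{-\sigma p+o(p)},\qquad \|R_p\|=e^{p\Lambda(\sigma)+o(p)}.\tag{3.3}$$

PROOF. By Markov's inequality for derivatives of polynomials, any $f\in\Pi_p$ satisfies $|f|\ge\frac12\max_{[x,x+1]}|f|$ on a subinterval of $[x,x+1]$ of length $1/(4p^2)$. For fixed $A$ and $|x|\le A\sqrt p$, this subinterval has measure at least $e^{-x^2/2-o(p)}$. Hence, uniformly for such $x$ and $f$,

$$\chi(f(x))\le J(f)e^{x^2/2+o(p)},\qquad f(x)^2\le\|f\|^2e^{x^2/2+o(p)}.\tag{3.4}$$

Since $\chi(e^{pQ_\sigma(\xi)})=e^{p(\xi^2/2-\sigma)}$, the first bound shows that (i) implies (ii).

The function $p^{-1}\log|f_p(\sqrt p\,z)|-U_\sigma(z)$ is subharmonic off $[-a,a]$, including at infinity. By the maximum principle, (ii) implies (iii).

Now assume (iii). Using $\chi(tv)\le t\chi(v)$ for $0\le t\le1$, we obtain

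$$J(f_p)\le e^{-\sigma p+o(p)}\int e^{p(U_\sigma-Q_\sigma)}d\xi .$$

Similarly,

$$\|f_p\|^2\le e^{2p\Lambda(\sigma)+o(p)}\int e^{2p[U_\sigma-\xi^2/4-\Lambda(\sigma)]}d\xi .$$

Both integrals are at most their finite values at $p=1$. Also $\|f_p\|_{2\ell}\le(p+1)^\ell\|f_p\|$. This proves (i) and the norm bound, and hence the upper bounds in (3.3). The lower bound on $\|R_p\|$ follows from Lemma 3.1(c), (d) and the second bound in (3.4). ∎

LEMMA 3.3. *Suppose $f_p\in\Pi_p$, $J(f_p)\le e^{-\sigma p+o(p)}$, and $\|f_p\|\le e^{p[\Lambda(\sigma)-\delta]}$ for some $\delta>0$. Then there are $\delta'>0$ and $h_p\in\Pi_p$ such that, for large $p$,*

$$J(h_p)\le e^{-\sigma p+o(p)},\qquad f_p-e^{-\delta'p}h_p\in\Pi_{p-2}.$$

PROOF. Choose a nondegenerate compact interval $I\subset(a,\infty)$ on which $U_\sigma(\xi)-\xi^2/4\ge\Lambda(\sigma)-\delta/3$. Consider

$$v_p(z)=p^{-1}\log|f_p(\sqrt p\,z)|-U_\sigma(z).$$

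It is at most $o(1)$ everywhere by Lemma 3.2, and eventually at most $-\delta/2$ on $I$ by (3.4). In the complement of $[-a,a]\cup I$, the interval $I$ has positive harmonic measure at infinity. The maximum principle therefore gives $v_p(\infty)\le-\delta_1$ eventually, for some $\delta_1>0$.

This says that the coefficient of $z^p$ in $f_p(\sqrt p\,z)$ is at most $e^{p(F-\delta_1)}$ in absolute value. Hence $f_p-e^{-\delta_1p}c_pR_p\in\Pi_{p-1}$ for some $|c_p|\le1$.

By (3.3), this remainder satisfies the hypotheses with $p-1$ in place of $p$ and a smaller $\delta$. Repeat the step once and combine the two corrections. ∎

The first two theorems concern the population problem. They use only S2 and the convexity and Lipschitz parts of S1.

THEOREM 3.4. *Let $\kappa>0$. Suppose $q_p\in\Pi_p$ and $S(q_p)\le\eta_p+e^{-\kappa p}$ for all large $p$. Then*

$$\limsup p^{-1}\log\|q_p-g^0\|_{2\ell}\le\Lambda(\min\{\sigma^0,\kappa\}).$$

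*If $\kappa>\sigma^0$, then also*

$$\limsup p^{-1}\log\|q_p-g^0\|\ge\Lambda(\sigma^0).$$

For $\sigma>0$, define

$$H_\sigma(z)=\sup_{r>0}r^{-2}U_\sigma(rz),\qquad H_*=H_{\sigma_*}.$$

We have $U_\sigma(0)=-\sigma/2<0$, and $U_\sigma$ grows logarithmically. So for $|z|=1$ the supremum is attained in a compact range of $r$, locally uniformly in $\sigma$. Thus $H_\sigma$ is continuous, homogeneous of degree two, and positive off the origin. By Lemma 3.1(b), $H_\sigma/H_*\to1$ uniformly as $\sigma\to\sigma_*$.

Call $g^0$ entire if it agrees a.e. with an entire function, and in that case put

$$\tau(g^0)=\limsup_{|z|\to\infty}\frac{\log|g^0(z)|}{H_*(z)} .$$

Otherwise put $\tau(g^0)=\infty$.

THEOREM 3.5.

(a) *If $\sigma^0>\sigma>0$, then $g^0$ is entire and $|g^0|\le Ce^{H_\sigma}$ on $\mathbb C$ for some $C$.*

(b) *If $g^0$ is entire and $|g^0|\le Ce^{H_\sigma}$ on $\mathbb C$ for some $\sigma\ge1/2$, then $\sigma^0\ge\sigma$.*

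*Consequently, $\tau(g^0)<1$ implies $\sigma^0>\sigma_*$, and $\tau(g^0)>1$ implies $\sigma^0<\sigma_*$. If $g^0$ is not entire, then $\sigma^0=0$.*

The remaining theorems concern the estimator.

THEOREM 3.6. *Assume S1–S2 and P1–P2.*

(a) *If $\lambda>2\sigma^0+\log3$, or if $\lambda=\infty$, then*

$$\limsup_{n\to\infty}p_n^{-1}\log\|\hat g_n-g^0\|_{2\ell}=\Lambda(\sigma^0)\quad a.s.$$

*In particular, if $g^0$ is not entire and $\lambda>\log3$, this limit superior is $\frac12\log3$.*

(b) *Assume also P3. If $\tau(g^0)<1$, then a.s. $\|\hat g_n-g^0\|_{2\ell}\to0$ and $\tilde g_n=\hat g_n$ eventually. If $\tau(g^0)>1$, then a.s. $\limsup\|\hat g_n-g^0\|_{2\ell}=\infty$ and $\|\tilde g_n-g^0\|_{2\ell}\ge1$ infinitely often.*

THEOREM 3.7. *Assume S1–S3 and P1–P2. Suppose $\sigma^0<\sigma_*/2$, as is the case whenever $g^0$ is not entire. Then*

$$\limsup_{n\to\infty}P(\|\hat g_n\|>M)\ge1/13\quad\text{for every }M,$$

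*and $\limsup\|\hat g_n\|=\infty$ a.s. By (1.1), $\tilde g_n$ is not consistent in $\|\cdot\|_{2\ell}$, even in probability.*

THEOREM 3.8. *Let $g^0(x)=1/(1+x^2)$, and assume S1–S2 and P1.*

(a) *If $\lambda>\log3$, then $p_n^{-1}\log\|\hat g_n-g^0\|_{2\ell}\to\frac12\log3$ a.s.*

(b) *Under S3, with no further condition on $p_n$, we have $\liminf P(\|\hat g_n\|>M)\ge1/13$ for every $M$.*

**4. Application to the example.** The loss $\log\cosh(u/2)$ is Lipschitz, coercive and strictly convex. Since $p_n<n$ and the design points are a.s. distinct, S1 holds. We have $0<\bar\rho''\le1/4$, so S2 holds whenever $\mathcal E\tanh(e/2)=0$. Normal errors satisfy S3.

All derivatives of $1/(1+x^2)$ are bounded, and $\|D^kg\|^2=\sum_j(j-1)\cdots(j-k)\theta_j^2$. So this function has a finite norm of every order. The two displays in the example now follow from Theorem 3.8 and (1.1).

The comparison with least squares is a standard calculation. Assume P1 and P3, with centered errors of finite variance, and write $p=p_n$. Hypercontractivity gives $\|\varphi_j\|_{L^4}\le3^{p/2}$ for $j\le p+1$. The empirical Gram matrix $G$ therefore satisfies

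$$\mathcal E\|G-I\|_F^2\le(p+1)^29^p/n\to0 .$$

Let $g_p^0$ be the orthogonal projection of $g^0$ on $\Pi_p$. For $j\le p+1$, the variables $\varphi_j(x_t)[y_t-g_p^0(x_t)]$ are centered and have $L^{4/3}$ norm $O(3^{p/2})$. By the inequality of von Bahr and Esseen (1965), their averages have $L^{4/3}$ norm $O(3^{p/2}n^{-1/4})=O(n^{-0.11})$. The least squares fit is thus within $o_P(1)$ of $g_p^0$ in $\|\cdot\|_{2\ell}$, and so it is consistent.

For $g^0(x)=\exp(-kx^2)$ with $k>0$,

$$\tau(g^0)=k\max_\phi\frac{\cos2\phi}{H_*(ie^{i\phi})}.$$

The function $H_*$ is subharmonic, homogeneous of degree two, and symmetric about the imaginary axis. Trigonometric convexity then gives $H_*(ie^{i\phi})\ge H_*(i)\cos2\phi$ for $|\phi|<\pi/4$. So the threshold in Theorem 3.6(b) is $k_*=H_*(i)$. Numerical evaluation of (3.2) gives $k_*\approx0.76$.

REMARK 4.1 (gamma designs). Suppose the regressor $w$ has density proportional to $w^{\alpha-1}e^{-w}$ with $\alpha>0$, and define the norms by Laguerre coefficients. Put $x=\pm\sqrt{2w}$ with an independent symmetric sign. Then $x$ has density proportional to $|x|^{2\alpha-1}e^{-x^2/2}$, and polynomials of degree $d$ in $w$ become even polynomials of degree $p=2d$ in $x$.

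Theorems 3.4–3.8 hold for the regression function written in terms of $x$, with $p$ ranging over even integers. The proofs need two changes.

1. Differences are taken between consecutive even degrees. The polynomials $R_p$, and the interpolants in the proof of Theorem 3.5, are then even.
2. The factor $|x|^{2\alpha-1}$ enters Lemma 3.2 and the tail estimate in the proof of Theorem 3.8. It changes the bounds by powers of $p$ and leaves the integrals finite. Polynomials remain dense.

In particular, the rate $3^{p_n}$ for the squared error becomes $9^{d_n}$, where $d_n$ is the degree in $w$.

**5. Proof of main theorems.** We treat the population problem first and then transfer the conclusions to the sample. Convexity and S2 give, for $0\le\epsilon\le1$,

$$S(q-\epsilon h)\le(1-\epsilon)S(q)+\epsilon S(q-h)\le S(q)+C\epsilon[S(q)+J(h)].\tag{5.1}$$

PROOF OF THEOREM 3.4. Put $\sigma=\min(\sigma^0,\kappa)$ and $d_p=q_p-q_{p-1}$. Then $S(q_p)\le e^{-\sigma p+o(p)}$, and hence $J(d_p)\le e^{-\sigma p+o(p)}$. By Lemma 3.2,

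$$\|d_p\|_{2\ell}\le e^{p\Lambda(\sigma)+o(p)}.$$

If $\Lambda(\sigma)\ge0$, summing up to $p$ proves the upper bound. If $\Lambda(\sigma)<0$, then $q_p$ converges in $\|\cdot\|_{2\ell}$. The limit is $g^0$, because $S(q_p)\to0$. Summing the tail of the series proves the upper bound in this case.

Now let $\kappa>\sigma^0$, so that $\sigma=\sigma^0$, and suppose the lower bound fails. Then $\|d_p\|\le e^{p[\Lambda(\sigma)-\delta]}$ for some $\delta>0$ and all large $p$. Apply Lemma 3.3 to $d_p$. The resulting $h_p$ satisfy $q_p-e^{-\delta'p}h_p\in\Pi_{p-1}$, so (5.1) gives

$$\eta_{p-1}\le\eta_p+e^{-\kappa p}+e^{-(\sigma+\delta')p+o(p)} .$$

Sum this inequality from $p$ to infinity and use $\eta_p\to0$. The result is $\sigma^0\ge\min(\kappa,\sigma^0+\delta')$, a contradiction. ∎

PROOF OF THEOREM 3.5. For (a), choose $\sigma<\sigma'<\sigma^0$. Let $q_p$ attain $\eta_p$ and put $d_p=q_p-q_{p-1}$. Lemmas 3.2 and 3.1(b) give, uniformly in $z$,

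$$|d_p(z)|\le e^{pU_{\sigma'}(z/\sqrt p)+o(p)}\le e^{H_\sigma(z)-p(\sigma'-\sigma)/2+o(p)}.$$

So $q_p$ converges locally uniformly to an entire function obeying the stated bound. It also converges in measure to $g^0$.

For (b), write $U=U_\sigma$. We first find a smooth Jordan curve $\Gamma$, enclosing $[-a,a]$, on which $H_\sigma=U$.

Write $z=re^{i\phi}=a\cosh u$ and $u=s+it$. Formula (A.2) gives

$$\frac{\partial}{\partial r}\frac{U}{r^2}=-\frac{2W}{r^3},\qquad W=s-\frac\sigma2(1+\operatorname{Re}\Omega).$$

Off $[-a,a]$, the coordinate $s$ increases along each ray. Since $0\le\operatorname{Re}\Omega\le1$, we have $W<0$ for $s<\sigma/2$ and $W>0$ for $s>\sigma$. By (A.1),

$$r\frac{\partial W}{\partial r}=\operatorname{Re}\Big\{\coth u\Big[1+\frac{\sigma\sin2\beta}{\pi(\cosh2u-\cos2\beta)}\Big]\Big\},$$

where the fraction is zero if $\beta=0$. Now

$$|\cosh2u-\cos2\beta|^2=(\cos2t-\cosh2s\cos2\beta)^2+\sinh^22s\,\sin^22\beta ,$$

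and $\operatorname{Re}\coth u\ge|\coth u|\tanh2s$. For $2s\ge\sigma\ge1/2$ it follows that

$$r\frac{\partial W}{\partial r}\ge|\coth u|\Big(\tanh2s-\frac{\sigma}{\pi\sinh2s}\Big)\ge|\coth u|\Big(\tanh\frac12-\frac1\pi\Big)>0 .$$

Thus $W$ has exactly one zero on each ray, and that zero is simple. On the real rays, $U/r^2=Q_\sigma/r^2$ is also increasing for $0<r\le a$. So on every ray $U/r^2$ is largest at the zero of $W$. By the implicit function theorem, these zeros form the required curve $\Gamma$.

Let $L_p\in\Pi_{p-1}$ interpolate $g^0$ at the zeros of $R_p$. For $\xi\in[-a,a]$, Hermite's formula reads

$$(g^0-L_p)(\sqrt p\,\xi)=\frac1{2\pi i}\oint_\Gamma\frac{R_p(\sqrt p\,\xi)}{R_p(\sqrt p\,\zeta)}\,\frac{g^0(\sqrt p\,\zeta)}{\zeta-\xi}\,d\zeta .$$

On $\Gamma$ we have $|g^0(\sqrt p\,\zeta)|\le Ce^{pU(\zeta)}$. Lemma 3.1(c) therefore gives

$$|(g^0-L_p)(\sqrt p\,\xi)|\le e^{pU(\xi)+o(p)}\quad\text{uniformly on }[-a,a].$$

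Since $U(0)<0$, this implies that $L_p\to g^0$ pointwise on $\mathbb R$. By uniform continuity of $U$ on $[-a,a]$, it also implies that $L_{p+1}-L_p$ satisfies condition (ii) of Lemma 3.2. Hence

$$J(g^0-L_p)^{1/2}\le\sum_{k\ge p}J(L_{k+1}-L_k)^{1/2}\le e^{-\sigma p/2+o(p)},$$

which proves (b).

For the final assertions, use $H_\sigma/H_*\to1$. If $\tau(g^0)<1$, the hypothesis of (b) holds for some $\sigma>\sigma_*>1/2$. If $\sigma^0\ge\sigma_*$, then (a) holds for every $0<\sigma<\sigma_*$, so $\tau(g^0)\le1$. The last assertion is immediate from (a). ∎

To pass to the sample, define

$$S_n(q)=\frac1n\sum_{t=1}^n\{\rho[y_t-q(x_t)]-\rho(e_t)\},$$

so that $\mathcal ES_n=S$. Put

$$Z_n(p,M)=\sup_{q\in\Pi_p,\ \|q\|\le M}|(S_n-S)(q)-(S_n-S)(0)| .$$

Let $\varepsilon_t$ be independent symmetric signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

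$$\mathcal EZ_n(p,M)\le4\,\mathcal E\sup_{q\in\Pi_p,\ \|q\|\le M}\Big|\frac1n\sum_t\varepsilon_tq(x_t)\Big|\le4M\sqrt{(p+1)/n}.\tag{5.2}$$

LEMMA 5.1. *Assume S1–S2 and P1, and let $0<\kappa<(\lambda-\log3)/2$. Then a.s. $S(\hat g_n)\le\eta_{p_n}+e^{-\kappa p_n}$ for all large $n$.*

PROOF. Since $\chi(u)\ge|u|-1$, there is a $K$ such that $\|q\|_{L^1}\ge K$ implies $S(q)\ge S(0)+1$. Let $M_p$ be the largest value of $\|q\|$ over $q\in\Pi_p$ with $\|q\|_{L^1}\le K$. Lemma 3.2 with $\sigma=0$ gives $M_p\le3^{p/2}e^{o(p)}$.

For fixed $p$, the sequence $nZ_n(p,M_p)$ is a submartingale. By Doob's inequality and (5.2),

$$P\Big(\max_{n\le2^k}nZ_n(p,M_p)>k^2(p+1)^{5/2}M_p2^{k/2}\Big)\le\frac4{k^2(p+1)^2}.$$

These probabilities are summable over $k$ and $p$. Hence, a.s.,

$$Z_n:=Z_n(p_n,M_{p_n})=O\big[(\log n)^2p_n^{5/2}M_{p_n}n^{-1/2}\big]=o(e^{-\kappa p_n}).$$

Once $Z_n<1$, we have $S_n(q)>S_n(0)$ for all $q\in\Pi_{p_n}$ with $\|q\|_{L^1}=K$. By convexity, $\hat g_n$ lies inside this sphere. So does any minimizer of $S$ on $\Pi_{p_n}$. Therefore $S(\hat g_n)\le\eta_{p_n}+2Z_n$. ∎

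PROOF OF THEOREM 3.6. For each large $p$, consider the finitely many $\hat g_n$ with $p_n=p$. Let $q_p$ be the one farthest from $g^0$ in $\|\cdot\|_{2\ell}$. By Lemma 5.1, Theorem 3.4 applies to these $q_p$ on almost every sample path, for any $0<\kappa<(\lambda-\log3)/2$.

For (a), take $\kappa>\sigma^0$ if $\sigma^0$ is finite, and let $\kappa\to\infty$ otherwise.

For (b), P3 gives $\lambda\ge4$, so we may take $\kappa=1.4>\log3\ge\sigma_*$. If $\tau(g^0)<1$, Theorem 3.5 gives $\Lambda(\min\{\sigma^0,\kappa\})<0$. If $\tau(g^0)>1$, it gives $\sigma^0<\kappa$ and $\Lambda(\sigma^0)>0$. The statements about $\tilde g_n$ follow from uniqueness and (1.1). ∎

The next lemma handles arbitrary degrees. It uses the inequality of Feige (2006): if $X$ is a sum of independent nonnegative variables, each with mean at most 1, then $P(X<\mathcal EX+1)\ge1/13$.

LEMMA 5.2. *Assume S1–S3 and P1, and let $0<\kappa<\sigma_*/2$. Suppose that for some $M$ and $\epsilon>0$,*

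$$P(\|\hat g_n\|\le M)\ge12/13+\epsilon$$

*for all $n$ in an infinite set. Then for each large $n$ in that set there is a nonrandom $q\in\Pi_{p_n}$ with $\|q\|\le M$ and $S(q)\le\eta_{p_n}+e^{-\kappa p_n}$.*

PROOF. Write $p=p_n$ and choose $2\kappa<\sigma'<\sigma<\sigma_*$. We first show that $n\ge e^{\sigma'p}$ for all large $n$ in the set.

Suppose this fails along a subsequence, and take the polynomials $R_p$ belonging to $\sigma$. Along that subsequence, (3.3) gives $nJ(R_p)\to0$ and $\|R_p\|\to\infty$.

By S3, the squared Hellinger distance between the laws of $e$ and $e+v$ is at most $C\min(v^2,1)\le C\chi(v)$. So the laws of the samples generated by $g^0$ and by $g^0+R_p$ have squared Hellinger distance at most $CnJ(R_p)\to0$. Their total variation distance therefore tends to zero.

Under the second law, the estimator is distributed as $\hat g_n+R_p$ is under the first. Thus the events $\|\hat g_n\|\le M$ and $\|\hat g_n+R_p\|\le M$ eventually both have probability above $1/2$. They intersect, which gives $\|R_p\|\le2M$, a contradiction.

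Next let $q^*$ attain $\eta_p$ and put $r=g^0-q^*$. Then

$$S_n(q^*)=\frac1n\sum_t\bar\rho(r(x_t))+V_n ,$$

where $V_n$ is centered. Its variance is at most $4\operatorname{Var}(e)/n$, because $e\mapsto\rho(e+v)-\rho(e)$ is 2-Lipschitz for each $v$. By Feige's inequality, the average in the display is at most $\eta_p(1+1/n)$ with probability at least $1/13$.

Also $\operatorname{Var}S_n(0)\le\|g^0\|^2/n$. Together with (5.2) and Markov's inequality, these bounds give a constant $C$ such that the following all hold on an event of probability at least $\epsilon/2$:

$$\|\hat g_n\|\le M,\qquad S_n(q^*)\le\eta_p+Cn^{-1/2},\qquad \sup_{q\in\Pi_p,\ \|q\|\le M}|S_n(q)-S(q)|\le C\sqrt{p/n}.$$

On this event $S(\hat g_n)\le\eta_p+2C\sqrt{p/n}\le\eta_p+e^{-\kappa p}$ for large $n$. Take $q$ to be any value of $\hat g_n$ on the event. ∎

PROOF OF THEOREM 3.7. Suppose the probability bound fails for some $M$, and choose $\sigma^0<\kappa<\sigma_*/2$. By Lemma 5.2 and P2, for every large $p$ there is a $q_p\in\Pi_p$ with $\|q_p\|\le M$ and $S(q_p)\le\eta_p+e^{-\kappa p}$. This contradicts Theorem 3.4, since $\Lambda(\sigma^0)>0$.

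It follows that for every $M$, the event that $\|\hat g_n\|>M$ infinitely often has probability at least $1/13$. This event is invariant under finite permutations of the observations. By the Hewitt–Savage law, its probability is one. ∎

PROOF OF THEOREM 3.8. We first show that

$$\eta_{p-2}-\eta_p\ge e^{-o(p)}.\tag{5.3}$$

Let $q^*$ attain $\eta_{p-2}$, and put $r=g^0-q^*$ and $N=(1+x^2)r$. Then $N\in\Pi_p$ and $N(i)=1$. Since $J(q^*)$ is bounded, Lemma 3.2 gives $\|r\|\le e^{O(p)}$. Let $A=\{x:1+x^2>p^2\}$. By the Cauchy–Schwarz inequality, for large $p$,

$$\int_A|N|\,d\mu\le e^{-p^2/5}.$$

The polynomial $q^*+p^{-2}N$ has residual $r[1-p^{-2}(1+x^2)]$. Off $A$, the factor in brackets lies in $[0,1-p^{-2}]$. On $A$, the residual is at most $|N|$ in absolute value. Since $\bar\rho$ is convex and $0\le\bar\rho(u)\le|u|$,

$$\eta_p\le(1-p^{-2})\eta_{p-2}+e^{-p^2/5}.$$

To obtain (5.3), it now suffices to show that $\eta_{p-2}\ge e^{-o(p)}$. Suppose instead that $\eta_{p-2}\le e^{-\sigma p}$ along a subsequence, for some $\sigma>0$. Then

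$$J(N)\le p^4J(r)+e^{-p^2/5}\le e^{-\sigma p+o(p)} .$$

Lemma 3.2 gives

$$1=|N(i)|\le e^{pU_\sigma(i/\sqrt p)+o(p)}=e^{-\sigma p/2+o(p)},$$

which is impossible. This proves (5.3).

Now let $\kappa>0$. Along any subsequence, let $q_p\in\Pi_p$ satisfy $S(q_p)\le\eta_p+e^{-\kappa p}$. We claim that

$$\|q_p\|=3^{p/2}e^{o(p)}.\tag{5.4}$$

Since $J(q_p)$ is bounded, the upper bound follows from Lemma 3.2 with $\sigma=0$. If the lower bound failed, then Lemma 3.3 with $\sigma=0$, together with (5.1), would give

$$\eta_{p-2}\le\eta_p+e^{-\kappa p}+e^{-\delta'p+o(p)}$$

along a further subsequence. This contradicts (5.3).

Part (a) follows from (5.4), Lemma 5.1, and the inequalities $\|q\|\le\|q\|_{2\ell}\le(p+1)^\ell\|q\|$ on $\Pi_p$. If (b) failed, Lemma 5.2 would supply a subsequence of such $q_p$ with bounded norms, contradicting (5.4). ∎

## APPENDIX

PROOF OF LEMMA 3.1. Write $U=U_\sigma$, and let $\mathcal U$ be the expression in braces in (3.2). Since $\operatorname{Re}\coth u>0$, the function $\Omega$ is analytic off $[-a,a]$ and $0\le\operatorname{Re}\Omega\le1$. Differentiation gives

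$$\Omega'(z)=-\frac{a^2\sin2\beta}{\pi(z^2-2\sigma)\sqrt{z^2-a^2}},\tag{A.1}$$

where $\sqrt{z^2-a^2}=a\sinh u$. In $\mathcal U'$, the coefficient of $1/\sqrt{z^2-a^2}$ is

$$1-\frac{a^2}4\Big(\omega+\frac{\sin2\beta}\pi\Big),$$

which vanishes by the choice of $a$. What remains is

$$\mathcal U'(z)=\frac z2(1+\Omega)-\frac\omega2\sqrt{z^2-a^2}=\frac z2\,(1+\Omega-\omega\tanh u).\tag{A.2}$$

(a) On $[-a,a]$, the boundary values of $u$ and $z^2\tanh u$ are purely imaginary. The boundary value of $\operatorname{Re}\Omega$ is 0 where $\xi^2<2\sigma$ and 1 where $\xi^2>2\sigma$. The only singularities of $\Omega$ are logarithmic, at $\xi^2=2\sigma$, and the factor $z^2-2\sigma$ cancels them. So $U$ is continuous and equals $Q_\sigma$ on $[-a,a]$.

At infinity, $1+\Omega-\omega\tanh u$ has an expansion in powers of $z^{-2}$ with no constant term. This gives $U=\log|z|+F+o(1)$.

For $\xi>a$, (A.2) gives $U'(\xi)\le\frac\xi2(1+\Omega)\le Q_\sigma'(\xi)$. Here we use $\Omega\le1$ when $\sigma<2$, and $\Omega=0$ when $\sigma\ge2$. By symmetry, $U\le Q_\sigma$ on $\mathbb R$.

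In the first quadrant $\operatorname{Im}\coth u\le0$, and hence $\operatorname{Im}\Omega\le0$. So (A.2) shows that, for almost every $0<\xi<a$,

$$\partial_yU(\xi+i0)=-\operatorname{Im}\mathcal U'(\xi+i0)\ge\frac\omega2\sqrt{a^2-\xi^2}>0 .$$

The function $U$ is symmetric in both axes, and its gradient has at most logarithmic singularities. Its distributional Laplacian is therefore $2\pi\nu$, where $\nu$ is the even positive measure on $[-a,a]$ with density $\pi^{-1}\partial_yU(\xi+i0)$. Thus $U$ is subharmonic. Its behavior at infinity and Liouville's theorem show that $\nu$ has mass one and

$$U(z)=F+\int\log|z-t|\,d\nu(t).$$

(b) Suppose $V$ is subharmonic on $\mathbb C$, is at most $\log|z|+O(1)$ at infinity, and is at most $Q_\sigma$ on $[-a,a]$. Then $V\le U_\sigma$ by the maximum principle. Apply this at $\sigma$ and at $\sigma+d$, using (a) and the inequalities $Q_\sigma-d\le Q_{\sigma+d}\le Q_\sigma-d/2$.

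(c) Let $t_1,\dots,t_p$ be the quantiles of $\nu$ of orders $(j-\frac12)/p$. They are distinct and symmetric about zero. Define

$$R_p(\sqrt p\,z)=e^{pF}\prod_{j=1}^p(z-t_j).$$

The empirical measures $\nu_p$ of the $t_j$ converge weakly to $\nu$. This gives the asserted convergence on compact sets off $[-a,a]$.

If $z_p\to z$ within $[-a,a]$, then truncating the logarithm from below gives

$$\limsup\int\log|z_p-t|\,d\nu_p(t)\le\int\log|z-t|\,d\nu(t).$$

Since $U$ is continuous, the upper bound holds uniformly on $[-a,a]$. The maximum principle extends it to $\mathbb C$.

(d) The function $U(\xi)-\xi^2/4$ is even and is nondecreasing on $[0,a]$, so the supremum may be taken over $\xi>a$. For $\xi=a\cosh s>a$, its derivative is $\frac\xi2(\Omega-\omega\tanh s)$.

If $\sigma\ge2$, this derivative is negative, and the supremum is $U(2)-1=-\sigma/2$.

If $\sigma<2$, the derivative changes sign exactly once, at the point where $\Omega=\omega T$ with $T=\tanh s$. This is the stated equation for $T$. Substituting in (3.2) gives

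$$\Lambda(\sigma)=s-\frac\sigma2(1+\omega T).$$

For $\sigma=0$ we have $\Omega=1$ and $\omega=2$. Hence $T=1/2$ and $\Lambda(0)=\operatorname{artanh}\frac12=\frac12\log3$. ∎
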